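# The Price of Long Followon Traces in Off-Policy Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated emphatic temporal difference (TD) methods stabilize off-policy learning with a followon trace of length $n$. In prediction, all sufficiently large $n$ come with the same error bound. We show that this is false in control. We first prove that emphatic approximate value iteration with a nearly greedy target policy always has a fixed point whose error is at most $C$ times the error of the best linear approximation to $q_*$, up to a term for the policy's departure from greediness. The factor $C$ does not depend on the number of states, and no Bellman completeness or action gap condition is needed. We then determine how large $C$ must be. With $A$ actions, fixed feature coverage, and horizon $H=1/(1-\gamma)\to\infty$, the optimal factor satisfies $\ln\ln C\sim\min\{n,H\ln H\}\ln A$. It is thus doubly exponential in the truncation length. Neither another decay profile nor a tuned softmax temperature makes the factor moderate.

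## 1. Introduction

Off-policy TD learning with function approximation can diverge (Baird, 1995), and its fixed point can be arbitrarily poor even when the features are good (Kolter, 2011). For prediction, emphatic TD methods repair both defects by weighting each update with a *followon trace* (Sutton et al., 2016; Hallak et al., 2016).

Zhang and Whiteson (2022) truncate this trace after $n$ steps and carry the method over to control. They introduce *emphatic approximate value iteration* and its incremental form, Truncated Emphatic Expected SARSA, and they prove that a fixed point exists once $n$ is large enough. Their work leads to two questions.

1. **Is any of these fixed points close to $q_*$?** Zhang and Whiteson leave the quality of the fixed points open.
2. **Does the length of the trace affect the answer?** For prediction, they argue that all sufficiently long truncations give fixed points of equal quality, so that only variance favors a short one. To our knowledge, this question has not been asked for control.

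In this paper, we answer both by determining the worst-case approximation factor of the best fixed point. Our contributions are as follows.

First, we prove that the factor is bounded independently of the number of states and of the action gaps (Section 4). The unweighted and on-policy methods have no such bound.

Second, we construct Markov decision processes (MDPs) with two features in which *every* fixed point amplifies the representation error by a matching amount (Section 5). A variant works at all softmax temperatures simultaneously.

Third, we derive the sharp dependence on the length and decay of the trace, and we identify the best exponent available to any choice of lag weights (Section 6).

## 2. Background

We write $\|\cdot\|$ for the Euclidean norm, $D_f\doteq\mathrm{diag}(f)$, and $\|q\|_f^2\doteq q^\top D_fq$. We consider a finite MDP with actions $\{1,\dots,A\}$, where $A\ge2$, reward $r$, transition kernel $p$, and discount $\gamma\in(0,1)$. Let $H\doteq1/(1-\gamma)$. For a policy $\pi$, define
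$$P_\pi((s,a),(s',a'))\doteq p(s'|s,a)\pi(a'|s'),\qquad \mathcal T_\pi q\doteq r+\gamma P_\pi q.$$
The *action gap* is $\Delta(s,a)\doteq v_*(s)-q_*(s,a)$. The Bellman optimality equation reads $r=q_*-\gamma P_\pi(q_*+\Delta)$ for every $\pi$, so
$$\mathcal T_\pi q-q=-(I-\gamma P_\pi)(q-q_*)-\gamma P_\pi\Delta.\tag{1}$$

We estimate $q_*$ by $Xw$, where $X$ has rows $x(s,a)^\top\in\mathbb R^K$. The *representation error* is
$$\epsilon\doteq\min_w\|Xw-q_*\|_\infty,$$
and $\bar w$ denotes a minimizer.

### 2.1 Followon Traces

Data come from a behavior policy $\mu$ with invariant state-action distribution $d_\mu$. We scale the interest $i$ so that $\nu\doteq D_{d_\mu}i$ is a probability vector.

**Assumption 2.1.** The chain induced by $\mu$ is ergodic, and $\mu$ and $i$ are strictly positive.

**Assumption 2.2.** $\|x(s,a)\|\le1$ for all $(s,a)$, and $X^\top D_\nu X\succeq I/L$.

We call an MDP together with such $(\mu,i,X)$ an *instance*. The constant $L$ measures coverage of the features, not of the states. After a change of basis, one can take $L=\max_{s,a}x(s,a)^\top(X^\top D_\nu X)^{-1}x(s,a)$. Some distribution makes this maximum equal to $K$ (Kiefer and Wolfowitz, 1960), so a suitable positive interest always gives $L\le2K$.

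Let $b=(b_0,b_1,\dots)$ be nonnegative *lag weights* summing to one, with tails $G_h\doteq\sum_{j\ge h}b_j$. Let $\rho_t$ and $i_t$ be the importance sampling ratio and the interest at time $t$. In steady state, the trace $\sum_jb_j\,\rho_{t-j+1}\cdots\rho_t\,i_{t-j}$ weights state-action pairs by
$$f_\pi\doteq\sum_{j\ge0}b_jd_{j,\pi},\qquad d_{j,\pi}\doteq(P_\pi^\top)^j\nu.$$

The *$(\beta,n)$ trace* has $b_j=b_0\beta^j$ for $j\le n$ and $b_j=0$ otherwise. Up to normalization, $(\gamma,\infty)$ is the trace of Sutton et al. (2016), $(\beta,\infty)$ is that of Hallak et al. (2016), and $(\gamma,n)$ is that of Zhang and Whiteson (2022), who also suggest the general combination.

### 2.2 Control

A policy $\pi$ is *$\tau$-greedy* for $q$ if, at every state,
$$\sum_a\pi(a|s)q(s,a)\ge\max_aq(s,a)-\tau.$$
A *$\tau$-greedy target* is a continuous map $w\mapsto\pi_w$ such that $\pi_w$ is $\tau$-greedy for $Xw$. The softmax target $\pi_w(a|s)\propto\exp(x(s,a)^\top w/T)$ is an example, with $\tau=T\ln A$.

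Define
$$g(w,\pi)\doteq X^\top D_{f_\pi}(\mathcal T_\pi Xw-Xw).$$
The expected update of Truncated Emphatic Expected SARSA is a positive multiple of $g(w,\pi_w)$. We call $w$ a *fixed point* if $g(w,\pi_w)=0$. For $b_0>0$, this says that $Xw$ is the $f_{\pi_w}$-weighted projection of $\mathcal T_{\pi_w}Xw$, which is the fixed point equation of emphatic approximate value iteration.

## 3. Open Problems in Emphatic Control

In this section, we make the two questions precise. No bound in terms of $\epsilon$ and $\tau$ can hold for *all* fixed points. Spurious solutions are known for other weightings (Young and Sutton, 2020; Mehta and Meyn, 2026), and emphasis does not remove them.

To see this, let $s_0$ lead to $s_1$ and let $s_1$ lead to an absorbing state. Set $r(s_0,\cdot)=-\gamma/2$, $r(s_1,1)=1$, and all other rewards to zero. Use $q_*$ as the only feature. Let $\nu$ put mass $\omega<\gamma^2/5$ on $(s_1,1)$ and the rest on $s_0$. For $w<0$ and greedy $\pi$,
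$$g(w,\pi)=b_0\left[\omega(1-w)-(1-\omega)\gamma^2(1+w)/4\right].$$
When $b_0>0$, this changes sign in $(-1,0)$, although the correct weight is $1$. The sign change survives small perturbations that keep $q_*$ fixed, enforce Assumption 2.1, and make the target a softmax.

We therefore study the *best* fixed point.

**Definition.** For given $\gamma$ and $A$, the *approximation factor* $C_b(L)\in[0,\infty]$ is the infimum of all $C$ with the following property. For every instance, every $\tau\ge0$, and every $\tau$-greedy target, some fixed point $w$ satisfies
$$\|Xw-q_*\|_\infty\le C(\epsilon+\tau).$$

The numbers of states and features are unrestricted. The two questions are now whether $C_b(L)$ is finite and how it depends on $b$.

A bound on $C_b(L)$ also controls the policy. Applying (1) to $q=q_{\pi_w}$ gives the standard estimate (cf. Singh and Yee, 1994)
$$\|q_*-q_{\pi_w}\|_\infty\le\gamma H\left(2\|Xw-q_*\|_\infty+\tau\right).$$

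## 4. Upper Bound: A Good Fixed Point Always Exists

We use the following condition, which allows $n=\infty$.

**Assumption 4.1.** The lag weights are those of a $(\beta,n)$ trace with $\gamma^2\le\beta<1$ and $L\beta^{n+1}\le1/2$.

Let $\lambda\doteq b_0/(4L)$. Then $(1-\beta)/(4L)\le\lambda\le1/4$.

**Lemma 1.** *Under Assumption 4.1, for every instance, policy $\pi$, and $\tilde w\in\mathbb R^K$,*
$$\tilde w^\top X^\top D_{f_\pi}(I-\gamma P_\pi)X\tilde w\ge\lambda\|\tilde w\|^2.$$

The proof, in Section B.1, adapts the arguments of Sutton et al. (2016) and Hallak et al. (2016). The threshold $\gamma^2$ is due to the latter. For prediction, Lemma 1 yields a sup-norm approximation factor of at most $1+2/\lambda\le1+8L/(1-\beta)$, whichever admissible $n$ is used.

Control differs because of the last term in (1). An error of size $R$ makes the policy choose actions with gaps of order $R$, and the resulting losses can push the error up further. Much larger gaps are avoided by the policy, and much smaller gaps cost little. We measure the gaps that matter at radius $R$ by
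$$\psi_R\doteq\frac{\Delta}{8R}\mathbb I\{\Delta\le8R\},\qquad\phi(R)\doteq\sup_\pi\sum_jb_j\,d_{j+1,\pi}^\top\psi_R.$$

**Lemma 2.** *Let Assumption 4.1 hold. Suppose that $R>4(\epsilon+\tau)/\lambda$ and $\phi(R)\le\lambda/16$. Then every $\tau$-greedy target satisfies $\langle w-\bar w,g(w,\pi_w)\rangle<0$ on the sphere $\|w-\bar w\|=R$, and it has a fixed point inside that sphere.*

The proof is in Section B.2. The inequality also shows that the mean dynamics $\dot w=g(w,\pi_w)$ cannot leave the ball, however large the Lipschitz constant of the target is.

A large MDP can have gaps of every size, so it is not obvious that such a radius exists. It does exist because the trace forgets. Nearly all of $f_\pi$ lies within $h$ steps of $\nu$, and in $h$ steps all policies together can put substantial mass on only a bounded number of gap scales.

**Theorem 3.** *Let Assumption 4.1 hold, and let $h\ge1$ satisfy $G_h\le\lambda/32$. Then*
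$$C_b(L)\le\frac5\lambda\exp\Big(128\,LA\sum_{j<h}(\beta A)^j\Big).$$

The proof is in Section B.3. We add three remarks.

1. Letting $T\to0$ and passing to a subsequence gives the same bound, with $\tau=0$, for a solution of $g(w,\pi)=0$ in which $\pi$ is exactly greedy and may randomize among ties.
2. Individual instances can be far better. If $\epsilon+\tau>0$ and no gap lies between $2(\epsilon+\tau)$ and $40(\epsilon+\tau)/\lambda$, then Lemma 2 applies with $R=5(\epsilon+\tau)/\lambda$ and gives the factor $6/\lambda$.
3. Suppose that the behavior policy depends continuously on $w$ and that Assumptions 2.1 and 2.2 hold for every $w$. The same proof applies, with the exponent multiplied by $\sum_{s,a}\sup_w\nu_w(s,a)$.

## 5. Lower Bound: Cascades of Action Gaps

We now show that an MDP can fill all the scales that Theorem 3 allows. In our construction, the greedy policy walks down a tree and thereby performs a search on the size of its own error. When the error is near $2^k$, the walk ends at a state where the policy repeats a mistake of size proportional to $2^k$. The emphasis follows it there, and the update increases the error. Once the error has doubled, the walk moves to the next leaf.

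**Theorem 4.** *Let $b$ be any lag weights, let $L\ge8$, and let $m,h\ge1$ be integers with*
$$m\le\frac{\gamma^2L\,G_{h+2}}{4096(1-\gamma)}.\tag{2}$$
*Put $N\doteq m(A^h-1)$. There exist $\tau_0>0$ and an instance with $K=2$, $i\equiv1$, $\epsilon\le4$, and $\|q_*\|_\infty=12\cdot2^N/\gamma$ with the following property. If $g(w,\pi)=0$ and $\pi$ is $\tau_0$-greedy for $Xw$, then*
$$\|Xw-q_*\|_\infty>2^N.$$
*In particular, $C_b(L)\ge2^N/5$.*

The proof is in Section B.4. Every fixed point misses $q_*$ by a constant fraction of $\|q_*\|_\infty$, although the features have relative error below $2^{-N}$. For the untruncated trace with $\gamma=0.99$, $A=2$, and $L=100$, condition (2) allows $m=1$ and $h=84$. The factor then exceeds $2^{2^{83}}$.

The policies can be poor as well. Under Assumption 4.1, Section B.4 gives a variant in which every such $\pi$ has $\|v_*-v_\pi\|_\infty\ge2^N/8$.

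By rescaling the rewards, Theorem 4 applies to any softmax temperature chosen in advance. The next result shows that the double exponential remains when the temperature is tuned to the instance.

**Theorem 5.** *Let $A=2$ and $L=8$, and let $\gamma$ be sufficiently close to one. Consider the $(\gamma,n)$ trace with $H\ln H\le n\le\infty$. There is an instance with $K=2$, $i\equiv1$, and $\epsilon\le32$ in which, at every temperature $T>0$, every fixed point of the softmax target satisfies*
$$\|Xw-q_*\|_\infty>2^{2^{\lfloor H/20\rfloor}}.$$

The proof is in Section B.5.

On-policy SARSA replaces $f_\pi$ by the invariant distribution $d_\pi$. This weighting follows the policy to any depth, and Theorem 3 has no counterpart for it.

**Corollary 6.** *Let $L\ge\max\{8,\,8192(1-\gamma)/\gamma^2\}$. For every $C<\infty$, there is an MDP with two features and $\epsilon\le4$ in which Assumption 2.2 holds with $\nu=d_\pi$ for every $\pi$, but every on-policy fixed point at every sufficiently low temperature has $\|Xw-q_*\|_\infty>C$.*

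The proof is in Section B.6.

## 6. Trace Design: Truncation Length and Decay

Theorems 3 and 4 match in both the horizon and the coverage.

**Theorem 7.** *The following statements hold uniformly over all $n\le\infty$ allowed by Assumption 4.1.*

*(i) Fix $A$ and $L\ge8$, and let $\beta=\gamma$. As $\gamma\to1$,*
$$\ln\ln C_b(L)=(1+o(1))\min\{n,\,H\ln H\}\,\ln A.$$

*(ii) Fix $A$, $\gamma$, and $\beta$, and let $\theta\doteq\ln A/\ln(1/\beta)$. As $L\to\infty$,*
$$\ln C_b(L)=\Theta\big(L^{\max\{1,\theta\}}\big)\qquad\text{if }\theta\ne1.$$
*If $\theta=1$, then $\ln C_b(L)$ lies between $\Omega(L)$ and $O(L\ln L)$.*

The proof is in Section B.7. Part (i) answers our second question. The shortest admissible truncation, $n\approx H\ln(2L)$, has $\ln\ln C_b\sim H\ln(2L)\ln A$. The untruncated trace has $\ln\ln C_b\sim H\ln H\ln A$. In control, truncation therefore improves the worst-case quality of the best fixed point, even when expectations are computed exactly and variance plays no role.

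Part (ii) shows that lowering the decay from $\gamma$ to $\gamma^2$ halves $\theta$. One might hope to gain more with weights of another shape. However, a trace that forgets faster can lose its fixed points altogether.

**Lemma 8.** *If $L\ge8$ and $C_b(L)<\infty$, then for every $h\ge1$,*
$$G_h\ge\frac{\gamma^{2h}}{20h}-\frac2L.$$

Thus the trace must reach a certain depth, and Theorem 4 places a cascade at that depth.

**Theorem 9.** *Fix $A$ and $\gamma$, and let $\theta_*\doteq\ln A/\ln(1/\gamma^2)$. As $L\to\infty$,*
$$\inf_b\,\ln C_b(L)=L^{\max\{1,\theta_*\}+o(1)},$$
*where the infimum is over all lag weights. The $(\gamma^2,n)$ trace attains this exponent for every admissible $n$.*

The proofs of Lemma 8 and Theorem 9 are in Section B.8. Combining hard and soft truncation, which Zhang and Whiteson (2022) leave for future work, is therefore optimal in this sense.

## 7. Related Work

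For prediction, Hallak et al. (2016) and Zhang and Whiteson (2022) bound the error of emphatic fixed points. Guan et al. (2022) use a finite trace to trade variance against distance from the untruncated solution. Amortila et al. (2023) study optimal approximation factors for off-policy estimation. The target policy is fixed in these works, so the feedback through action gaps is absent.

For control, de Farias and Van Roy (2000) introduce the use of Brouwer's theorem with a continuous policy. Zhang and Whiteson (2022) and Meyn (2024) prove existence in other settings, without locating a solution relative to $q_*$. Bounds in terms of $\epsilon$ are classical for sup-norm nonexpansive approximators (Gordon, 1995; Tsitsiklis and Van Roy, 1996). For state aggregation, Van Roy (2006) shows that weighting by the greedy policy's own distribution improves the loss. Bounds for general features typically involve the inherent Bellman error (Munos and Szepesvári, 2008), which can be large even when $\epsilon=0$.

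The closest work is that of van der Laan and Kallus (2025). They weight soft fitted $Q$-iteration by a discounted occupancy measure, which corresponds to the $(\gamma,\infty)$ trace. They obtain convergence and finite-sample guarantees when the soft-optimal values are representable up to an error that is small relative to the temperature. For unregularized control, they assume realizability and a margin condition on the action gaps (cf. Farahmand, 2011). Theorem 3 proves existence rather than convergence, but it needs none of these conditions. Our lower bounds quantify what is lost without assumptions of this kind.

The exponent $\ln A/\ln(1/\gamma)$ is familiar from sparse sampling (Kearns et al., 2002), and trees are standard in sample complexity lower bounds (Du et al., 2020). In those works, the size of the tree counts samples. Here it counts doublings of the error, which produces the second exponential.

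## 8. Conclusion

In this paper, we showed that emphatic control always has a fixed point within a state-independent factor of the representation error, and we determined how that factor depends on the trace. The factor is doubly exponential in the truncation length, up to length $H\ln H$. Useful quantitative guarantees must therefore assume more than a small representation error, and Lemma 2 gives one sufficient condition.

Several questions remain. Our bounds on $\ln C_b$ differ by a logarithm when $\beta A=1$, and we do not claim that Theorem 5 is sharp. We also do not show that the stochastic iterates converge to the good fixed point.

## Appendix A. A Frame for the Lower Bounds

Both constructions share the following structure, which we call a *frame*. Let $M,\epsilon_0>0$ and $\omega\doteq2/L\le1/4$.

- Two *anchors* $o_1,o_2$ are absorbing under every action. Their rewards are $(1-\gamma)M$ and $(1-\gamma)\epsilon_0$, and their features are $(1,0)$ and $(0,1)$.
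- No other state leads to an anchor. Every other pair carries numbers $\Delta(s,a)\in[0,M/2]$ and $y(s,a)\in[-\frac12,\frac12]$, with $\Delta(s,1)=0$. Its reward is $-\Delta$ and its feature is $(-\Delta/M,\,y)$.
- These other states include an absorbing *sink* with $\Delta=y=0$, and $m$ *gates*. At a gate, action 1 is a self-loop with $y=0$.
- In place of $\nu$ we use $\nu_0$, which is supported on action 1. It has mass $\omega$ at each anchor and $(1-2\omega)/m$ at each gate.

Away from the anchors, $v_*=0$ and $q_*=-\Delta$, so $\Delta$ is indeed the action gap. We write
$$w=(cM,u),\qquad z\doteq u/c\quad\text{for }c>0.$$
The estimate $q=Xw$ equals $cM$ at $o_1$, $u$ at $o_2$, and $-c\Delta+uy$ elsewhere. Taking $w=(M,0)$ shows that $\epsilon\le\epsilon_0$. The second coordinate of $g$ is
$$g_2(w,\pi)=\omega(1-\gamma)(\epsilon_0-u)+\sum_{\text{non-anchor }(s,a)}f_\pi(s,a)\,y(s,a)\,\delta(s,a),\tag{3}$$
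where $\delta\doteq-\Delta+\gamma P_\pi q-q$.

Both constructions have a parameter $B$, use $M\ge12B/\gamma$, and contain a pair with $\Delta=0$ and $y=-\frac12$. Evaluating the error at $o_1$ and at this pair gives
$$\|Xw-q_*\|_\infty\le B\quad\Longrightarrow\quad|c-1|\le\gamma/12,\quad|u|\le2B,\quad z<3B.\tag{4}$$

A frame violates Assumption 2.1, but a small perturbation repairs this.

**Lemma 10.** *For each frame and $\zeta\in(0,\frac14]$, there is an instance with $i\equiv1$ and the same $X$ and $q_*$. As $\zeta\to0$, its function $g$ converges to that of the frame, uniformly over all policies and over bounded sets of $w$.*

*Proof.* Let $\bar\nu_0$ be the state marginal of $\nu_0$. At each step, with probability $\zeta$, replace the next state by a draw from $(1-\zeta)\bar\nu_0+\zeta\,\mathrm{Unif}$. All transition probabilities are now positive. Redefine the reward as
$$r(s,a)=q_*(s,a)-\gamma\sum_{s'}p(s'|s,a)v_*(s')$$
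under the new kernel, so that $q_*$ is unchanged.

In the frame, action 1 fixes every state in the support of $\bar\nu_0$. Hence the policy that always plays action 1 has invariant distribution at least $(1-\zeta)\nu_0$ in the new MDP. By continuity, some strictly positive $\mu$ has $d_\mu\ge(1-2\zeta)\nu_0$. Since $X^\top D_{\nu_0}X=2I/L$ and all features have norm at most one, Assumptions 2.1 and 2.2 hold.

Each $d_{j,\pi}$ changes by at most $\min\{2,(4+2j)\zeta\}$ in $\ell_1$. The convergence follows from $\sum_jb_j=1$ and (1). ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Let $\tilde q\doteq X\tilde w$, so that $\|\tilde q\|_\infty\le\|\tilde w\|$. For real numbers $a,a'$,
$$a(a-\gamma a')\ge\tfrac12(a^2-\gamma^2a'^2)\ge\tfrac12(a^2-\beta a'^2).$$
Applying this along each transition gives
$$\tilde q^\top D_{f_\pi}(I-\gamma P_\pi)\tilde q\ge\frac{b_0}2\sum_{j=0}^n\beta^j\left(\|\tilde q\|_{d_{j,\pi}}^2-\beta\|\tilde q\|_{d_{j+1,\pi}}^2\right).$$
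The sum telescopes, so the right side is at least $\frac{b_0}2\left(\frac1L-\beta^{n+1}\right)\|\tilde w\|^2\ge\lambda\|\tilde w\|^2$. ∎

### B.2 Proof of Lemma 2

Let $\|w-\bar w\|=R$, $q\doteq Xw$, and $\pi\doteq\pi_w$. Substitute $q-q_*=X(w-\bar w)+(X\bar w-q_*)$ into (1). Since $f_\pi$ is a probability vector, Lemma 1 gives
$$\langle w-\bar w,g(w,\pi)\rangle\le-\lambda R^2+2R\epsilon+R\sum_jb_j\,d_{j+1,\pi}^\top\Delta.\tag{5}$$

Because $R\ge\epsilon$, we have $\|q-q_*\|_\infty\le2R$. So whenever $\Delta(s,a)>8R$,
$$\max_{a'}q(s,a')-q(s,a)\ge\Delta(s,a)-4R\ge\Delta(s,a)/2.$$
As $\pi$ is $\tau$-greedy, every state satisfies
$$\sum_a\pi(a|s)\Delta(s,a)\,\mathbb I\{\Delta(s,a)>8R\}\le2\tau.$$
Under $d_{j+1,\pi}$, actions are drawn from $\pi$. Hence $d_{j+1,\pi}^\top\Delta\le2\tau+8R\,d_{j+1,\pi}^\top\psi_R$, and
$$\langle w-\bar w,g(w,\pi)\rangle\le-\lambda R^2+2R(\epsilon+\tau)+8R^2\phi(R)<0.$$

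Suppose that the continuous map $w\mapsto g(w,\pi_w)$ has no zero in the closed ball. By Brouwer's theorem, the map $w\mapsto\bar w+R\,g(w,\pi_w)/\|g(w,\pi_w)\|$ then fixes some point. That point lies on the sphere and makes the inner product above positive, a contradiction. ∎

### B.3 Proof of Theorem 3

If $\epsilon+\tau=0$, then $\bar w$ is a fixed point by (1). Otherwise, let $R_0\doteq4(\epsilon+\tau)/\lambda$, and let $\pi_0$ be the uniform policy.

For every $\pi$, we have $P_\pi\le AP_{\pi_0}$ entrywise, so $d_{j,\pi}\le A^jd_{j,\pi_0}$. Since $0\le\psi_R\le1$,
$$\phi(R)\le G_h+\Phi(R),\qquad\Phi(R)\doteq\sum_{j<h}b_jA^{j+1}d_{j+1,\pi_0}^\top\psi_R.$$
For each pair with $\Delta>0$,
$$\int_0^\infty\psi_R\,\frac{dR}R=\int_{\Delta/8}^\infty\frac{\Delta}{8R^2}\,dR=1,$$
and the integral is zero if $\Delta=0$. Put $\Psi\doteq128LA\sum_{j<h}(\beta A)^j$. Then
$$\int_0^\infty\Phi(R)\,\frac{dR}R\le\sum_{j<h}b_jA^{j+1}\le\frac{\lambda\Psi}{32}.$$

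The interval $(R_0,e^\Psi R_0]$ has measure $\Psi$ under $dR/R$. It therefore contains some $R$ with $\Phi(R)\le\lambda/32$, and hence with $\phi(R)\le\lambda/16$. Lemma 2 now gives a fixed point with
$$\|Xw-q_*\|_\infty\le R+\epsilon\le\frac5\lambda e^\Psi(\epsilon+\tau).\qquad∎$$

### B.4 Proof of Theorem 4

We use a frame with
$$B\doteq2^N,\qquad M\ge12B/\gamma,\qquad\epsilon_0\doteq4,\qquad\eta\doteq\omega(1-\gamma)/4\le1/16.$$
It is built from two kinds of states.

A *switch* with thresholds $t_2\le\dots\le t_A$ has
$$y(s,a)=\frac{\eta(a-1)}A,\qquad\Delta(s,a)=\frac\eta A\sum_{l=2}^at_l.$$
For $c>0$, we have $q(s,a)-q(s,a-1)=c\eta(z-t_a)/A$. So action $a$ is greedy exactly when $t_a\le z\le t_{a+1}$, where $t_1\doteq-\infty$ and $t_{A+1}\doteq\infty$.

*Trap $k$*, for $k=1,\dots,N$, is absorbing under every action. Action 1 has $\Delta=0$ and $y=-\frac12$. All other actions have $\Delta=2^k/4$ and $y=-\gamma/32$.

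Let $k_l\doteq l(A^h-1)$. For each $l=0,\dots,m-1$, build a complete $A$-ary tree of depth $h$ as follows.

- From left to right, the leaves are traps $k_l+1,\dots,k_{l+1}$ and then the sink.
- Trap $k$ has label $2^k$, and the last leaf has label $3\cdot2^{k_{l+1}}$.
- Each internal node is a switch. Action $a$ leads to child $a$, and $t_a$ is the label of the leftmost leaf of that child's subtree.
- Gate $l$ is a switch whose thresholds all equal $2^{k_l+1}$. Action 1 is a self-loop, and all other actions lead to the root.

All gaps are at most $B/4$, so this is a frame.

**Lemma 11.** *Let (2) hold. If $|c-1|\le\gamma/12$, $z<3B$, and $\pi$ is greedy for $Xw$, then in the frame $g_2(w,\pi)\ge\omega(1-\gamma)$.*

*Proof.* **Routing.** Consider a greedy path from a gate to a leaf. The last switch on it, counting the gate, at which the action is not 1 shows that $z$ is at least the label of the leaf. If the leaf is a trap, the last tree node at which the action is not $A$ shows that $z$ is at most the label of the next leaf. So trap $k$ is reached only if
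$$2^k\le z\le3\cdot2^k.$$

If $2^{k_l+1}<z<3\cdot2^{k_{l+1}}$, the policy leaves gate $l$ at once and cannot reach the sink. The path from that gate is then in a trap at every lag $j\ge h+2$. These intervals cover $(2,3B)$. Hence for $z\in(2,3B)$, the traps have $f_\pi$-mass at least $G_{h+2}/(2m)$.

**Traps.** Suppose that trap $k$ is reached, and put $\sigma\doteq2^k/4$, so that $4\sigma\le z\le12\sigma$. Since $\sigma+\gamma z/32<z/2$, action 1 is not greedy. For the other actions,
$$\delta=-\sigma+(1-\gamma)c\left(\sigma+\frac{\gamma z}{32}\right)\le-\sigma+(1-\gamma)\left(1+\frac\gamma{12}\right)\left(1+\frac{3\gamma}8\right)\sigma\le-\frac{\gamma\sigma}2.$$
The last step uses $(1+\frac\gamma{12})(1+\frac{3\gamma}8)\le1+\frac\gamma2$. Thus $y\delta\ge\gamma^2\sigma/64\ge\gamma^2z/768$.

**Switches.** A switch pair with $y\ne0$ has positive mass only if its action is greedy and $z\ge2$. In that case $0\le q\le c\eta z$ and $\Delta\le\eta z$. The greedy value at the next state is at least the value of action 1 there, which is at least $-cz/2$. So
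$$\delta\ge-(\eta+c\eta+c/2)z\ge-z,\qquad y\delta\ge-\eta z.$$

**Conclusion.** If $z\le2$, then $u\le13/6$, and (3) gives
$$g_2\ge\tfrac{11}6\omega(1-\gamma)-2\eta\ge\omega(1-\gamma).$$
If $2<z<3B$, then
$$g_2\ge4\omega(1-\gamma)+z\left(\frac{\gamma^2G_{h+2}}{1536\,m}-\eta-c\,\omega(1-\gamma)\right).$$
We have $\eta+c\,\omega(1-\gamma)\le8(1-\gamma)/(3L)$, so the bracket is nonnegative by (2). ∎

Now take $M=12B/\gamma$, so that $\|q_*\|_\infty=M$. The set $\mathcal W\doteq\{w:\|Xw-q_*\|_\infty\le B\}$ is compact. By (4) and Lemma 11, $g_2\ge\omega(1-\gamma)$ for all $w\in\mathcal W$ and all greedy $\pi$.

By continuity and compactness, there is $\tau_0\in(0,\frac12]$ such that $g_2\ge\omega(1-\gamma)/2$ for all $w\in\mathcal W$ and all $\tau_0$-greedy $\pi$. Lemma 10 with small $\zeta$ gives an instance in which $g_2>0$ for all these pairs. This proves the first claim. A softmax target with $T\ln A\le\tau_0$ has $\epsilon+\tau\le5$, so $C_b(L)\ge B/5$. ∎

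**The policy.** Under Assumption 4.1, take $M=60B/(\gamma\lambda)$ instead. In each instance from Lemma 10, the derivation of (5), with $(M,0)$ in place of $\bar w$, shows that every zero of $g$ satisfies
$$\|w-(M,0)\|\le(8+B/4)/\lambda\le5B/\lambda.$$
On this ball, $|c-1|\le\gamma/12$. Repeat the preceding argument with $\mathcal W$ replaced by the part of the ball where $z\le2B$. It shows that every zero with a $\tau_0$-greedy policy has $z>2B$.

At trap $N$, the estimate of action 1 is then below those of the other actions by at least $B/2\ge1$. So action 1 has probability at most $\tau_0\le\frac12$, and $v_*-v_\pi\ge B/8$ at that state.

### B.5 Proof of Theorem 5

Let
$$h\doteq\lfloor H/20\rfloor,\qquad\ell\doteq\lceil4\ln H\rceil,\qquad\eta\doteq(h\ell)^{-1/2},\qquad B\doteq2^{2^h}.$$
We use a frame with $\omega=\frac14$, $\epsilon_0=32$, $M=12B/\gamma$, and one gate. Action 2 at the gate has $\Delta=y=0$. It leads to the root of a binary tree of depth $h$, whose leaves have labels $2,4,\dots,B$ from left to right.

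An internal node has threshold $t$ equal to the smallest label in its right subtree, and it consists of a line of $\ell$ states. In each of them:

- action 1 has $\Delta=0$ and $y=-\eta$, and it advances along the line, whose end leads to the left child;
- action 2 has $\Delta=\eta t$ and $y=0$, and it leads to the right child.

At a leaf with label $t$, both actions have $\Delta=0$ and $y=-\frac18$. They lead with equal probability to one of two states.

- The *warm* state is absorbing. Both actions have $y=-\frac18$, and action 2 has gap $\eta t/(2\ell)$.
- At the *cold* state, action 1 has $y=-\frac12$ and leads to the sink. Action 2 is a self-loop with $y=-\frac18$ and gap $t/(8\ell)$.

Fix $T>0$ and a weight $w$ with $\|Xw-q_*\|_\infty\le B$, so that (4) applies. We show that $g_2/b_0\ge1$ for the softmax policy. Lemma 10 then completes the proof.

**Step 1: reduction to the losses at the leaves.** Let $y_j,\Delta_j$ be the values along a trajectory that starts at the gate with action 1 and then follows the policy. The quantity $y\delta$ at step $j$ is the conditional mean of
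$$|y_j|\big((1-c)\Delta_j+\gamma c\Delta_{j+1}\big)-u\,y_j(y_j-\gamma y_{j+1}).$$
Define
$$J\doteq\sum_{j=0}^n\gamma^j|y_j|\Delta_j,\qquad Q\doteq\sum_{j=0}^n\gamma^jy_j(y_j-\gamma y_{j+1}).$$
Whenever $|y_j|\Delta_j>0$, we have $j\ge1$ and $y_{j-1}=y_j$. So $\sum_{j\le n}\gamma^{j+1}|y_j|\Delta_{j+1}\ge J$, and (3) gives
$$g_2/b_0\ge\tfrac14(1-\gamma^{n+1})(32-u)+\tfrac12\mathbb E[J-uQ].$$

Telescoping as in Section B.1 gives $Q\ge-\frac18$. In the other direction, the lines contribute at most $h\ell\eta^2=1$ to $Q$. A step with $y_j=-\frac18$ has $y_{j+1}\le-\frac18$, so these steps contribute at most $\frac1{64}$ in total. The exit from a cold state contributes at most $\frac14$. Thus $Q\le2$.

Since $\gamma^{n+1}\le\frac12$, we obtain
$$g_2/b_0\ge4-\tfrac54\max\{u,0\}+\tfrac12\mathbb E[J].$$
This is at least one if $z\le2$. As $u\le13z/12$ for $z>0$, it remains to prove that $\mathbb E[J]\ge3z$ for $2<z<3B$.

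**Step 2: routing.** The policy is the softmax of $-\Delta+zy$ at temperature $T/c$. Put $\vartheta\doteq T/(c\eta)$ and $\bar z\doteq z+\vartheta$. In a line with threshold $t$, action 2 has probability $1/(1+e^{(t-z)/\vartheta})$.

If $t\le\bar z$, the trajectory turns left with probability at most $(3/4)^\ell\le1/H$. If $t\ge\ell\bar z$, it turns right with probability at most $\ell e^{-\ell}\le1/H$. With probability at least $\frac12$, neither event occurs at any of the $h$ levels.

In that case, the label $t$ of the leaf reached satisfies
$$z/3\le t\le\ell\bar z.$$
The upper bound follows from the last right turn, or from $t=2<z$ if there is none. The lower bound follows from the last left turn, which gives $2t>\bar z$, or from $t=B$ if there is none.

**Step 3: the loss.** Suppose first that $\vartheta\ge z$. The gap at the warm state is then at most $\eta\vartheta=T/c$. So action 2 has probability at least $\frac14$ there, and each step at that state has $\mathbb E[|y|\Delta]\ge\eta t/(64\ell)$.

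Suppose next that $\vartheta<z$. The gap at the cold state is then at most $z/4$, so $-\Delta+zy$ favors action 2 by at least $z/8$. Since $T/c<\eta z$, the exit probability per step is at most $e^{-1/(8\eta)}$. For large $H$, the trajectory takes action 2 for $\lceil H\rceil$ consecutive steps with probability at least $\frac12$. Each of these steps has $\mathbb E[|y|\Delta]\ge t/(128\ell)\ge\eta t/(64\ell)$.

With probability at least $\frac18$, the trajectory takes action 2 at the gate at lag 1, is routed as in Step 2, and enters the relevant one of the two states. Its first $\lceil H\rceil$ steps from there occur at lags at most $h\ell+H+3\le n$. Therefore
$$\mathbb E[J]\ge\frac H8\,\gamma^{h\ell+H+3}\,\frac{\eta z}{192\,\ell}=z\,H^{1-\frac15-\frac12+o(1)}.$$
This exceeds $3z$ for large $H$, uniformly in $w$, $T$, and $n$. ∎

### B.6 Proof of Corollary 6

Use the frame of Section B.4 with $m=1$, $M=12B/\gamma$, and $h$ so large that $B\ge C$. Perturb it as in Lemma 10. Under every policy, each anchor has invariant mass at least $(1-\zeta)\omega\ge1/L$, so Assumption 2.2 holds with $\nu=d_\pi$.

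In the frame, $d_{1,\pi}(s,a)=\bar\nu_0(s)\pi(a|s)$. Decomposing by the time since the last reset therefore gives
$$d_\pi=(1-\zeta)f_\pi+\zeta f'.$$
Here $f'$ is a probability vector, and $f_\pi$ is the frame's weighting for the lag weights $b_0=0$ and $b_{j+1}=\zeta(1-\zeta)^j$.

For small $\zeta$, these weights have $G_{h+2}=(1-\zeta)^{h+1}\ge\frac12$, so (2) holds. The margin in Lemma 11 does not depend on $b$. Hence the second coordinate of the on-policy update is at least $\omega(1-\gamma)-O(\zeta)$, uniformly over $w\in\mathcal W$ and greedy $\pi$.

Fix $\zeta$ so that this is positive. Since $d_\pi$ is continuous in $\pi$, compactness extends the positivity to $\tau$-greedy policies for all small $\tau$. ∎

### B.7 Proof of Theorem 7

For a $(\beta,n)$ trace, $G_h\le\beta^h$ and $G_{n+1}=0$. So Theorem 3 applies with
$$h=\min\left\{n+1,\ \left\lceil\frac{\ln(128L/(1-\beta))}{\ln(1/\beta)}\right\rceil\right\}.\tag{6}$$

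**(i)** Let $\bar h\doteq\min\{n,H\ln H\}$. Assumption 4.1 and $L\ge8$ imply that $\bar h\ge H$ for large $H$. The value in (6) is $(1+o(1))\bar h$, and Theorem 3 gives
$$\ln C_b\le\ln(20LH)+128LhA^h.$$
This proves the upper bound.

For the lower bound, fix $\kappa\in(0,1)$ and take $h=\lfloor(1-\kappa)\bar h\rfloor-2$. Then
$$G_{h+2}\ge\gamma^{h+2}-\gamma^{n+1}\ge\gamma^{h+2}(1-\gamma^{\kappa H})\ge H^{-(1-\kappa)+o(1)}.$$
So $HG_{h+2}\to\infty$, and (2) eventually holds with $m=1$. Theorem 4 gives $\ln\ln C_b\ge(1-\kappa-o(1))\bar h\ln A$. Finally, let $\kappa\to0$.

**(ii)** With $h$ as in (6), the sum $\sum_{j<h}(\beta A)^j$ is $O(1)$ if $\theta<1$, $O(\ln L)$ if $\theta=1$, and $O(L^{\theta-1})$ if $\theta>1$. This proves the upper bounds.

For the lower bounds, let
$$\kappa_0\doteq\frac{\gamma^2(1-\beta)}{4096(1-\gamma)}<1.$$
Suppose that $1\le m\le\kappa_0L\beta^{h+2}$. Assumption 4.1 then forces $h+2\le n$. Hence $G_{h+2}\ge(1-\beta)\beta^{h+2}$, and (2) holds. Taking $h=1$ and $m$ maximal gives $\ln C_b=\Omega(L)$. Taking $m=1$ and $h$ maximal gives $\ln C_b=\Omega(L^\theta)$. ∎

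### B.8 Proofs of Lemma 8 and Theorem 9

For Lemma 8, we lengthen the two-state example of Tsitsiklis and Van Roy (1996) and tune its weighting to a singular point, as Kolter (2011) does.

Suppose that the inequality fails for some $h$. In particular, $G_h\le\frac12$. Take states $0,\dots,h$, where every action moves state $j$ to $\min\{j+1,h\}$. Let both the reward and the single feature at state $j$ be
$$x_j\doteq\left(\frac{\gamma h}{h+1}\right)^{h-j}.$$
Then
$$g(w,\pi)=\|x\|_{f_\pi}^2-Q(\nu)\,w,\qquad Q(\nu)\doteq x^\top D_{f_\pi}(I-\gamma P_\pi)x.$$
The function $Q$ is linear in $\nu$ and does not depend on $\pi$. For $j<h$,
$$x_j(x_j-\gamma x_{j+1})=-\frac{x_j^2}h\le-\frac{\gamma^{2h}}{e^2h}.$$

Let $\nu_1$ put mass $2/L$ on state $h$ and the rest on state $0$. Let $\nu_2$ put all its mass on state $h$. Since $3/(8e^2)>1/20$,
$$Q(\nu_1)\le\frac2L+G_h-\frac38\cdot\frac{\gamma^{2h}}{e^2h}<0,\qquad Q(\nu_2)=1-\gamma>0.$$

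Mix a small uniform component into the transitions and into $\nu_1$ and $\nu_2$. This preserves both signs and leaves mass at least $1/L$ on state $h$. Some convex combination $\nu$ of the two distributions then has $Q(\nu)=0$. With $\mu$ uniform and $i=\nu/d_\mu$, we obtain an instance in which $g>0$ everywhere. The uniform policy is a $0$-greedy target with no fixed point, so $C_b(L)=\infty$. This proves Lemma 8.

The upper bound in Theorem 9 is Theorem 7(ii) with $\beta=\gamma^2$. For the lower bound, we may assume that $C_b(L)<\infty$.

Lemma 8 gives $G_3\ge\gamma^6/60-2/L$. So (2) holds with $h=1$ and $m=\Omega(L)$, and $\ln C_b=\Omega(L)$.

Next, let $k$ be the largest integer with
$$\frac{\gamma^{2k}}{20k}\ge\frac{5000}{\gamma^2L}.$$
Then $k=(1-o(1))\ln L/\ln(1/\gamma^2)$, and Lemma 8 gives $G_k\ge4096/(\gamma^2L)$. So (2) holds with $m=1$ and $h=k-2$, and $\ln C_b\ge L^{\theta_*-o(1)}$. Both bounds are uniform in $b$. ∎
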